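# An Optimal Dividend Calendar and Risk Control Problem for an Insurance Company: Equal Spacing Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with Brownian surplus adjusts proportional reinsurance continuously, but may pay dividends only on the dates of a calendar. The calendar is arbitrary, known in advance, and independent of the noise driving the surplus. For an initial surplus below the barrier of the unrestricted problem, we prove that as the mean gap $\varepsilon$ tends to zero, every calendar loses at least the fraction $\delta\varepsilon/4+o(\varepsilon)$ of the firm's value, where $\delta$ is the discount rate. Equal spacing attains this bound. Any calendar attaining it has asymptotically equal gaps, apart from a vanishing proportion. We also find the first-order loss and the limiting shape of the best calendar with $N$ dates as $N\to\infty$.

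## 1. Introduction

Højgaard and Taksar (1999) and Taksar (2000) solved the joint dividend and proportional reinsurance problem for a diffusion surplus when dividends can be paid at any moment. Since companies pay on discrete dates, Kelbert and Moreno-Franco (2023) restricted the payments to the arrival times of a Poisson process. They obtained explicit solutions for cheap and non-cheap reinsurance.

Poisson dates are chosen for tractability, and in this literature the law of the dates is part of the data. Albrecher, Bäuerle and Thonhauser (2011) consider renewal dates, Avanzi, Tu and Wong (2018) Erlang(2) gaps, and Noba, Pérez, Yamazaki and Yano (2018) Lévy surplus processes. Keppo, Reppen and Soner (2021) compute numerically the loss caused by equally spaced dates. Related convergence results are due to Lempa and Saarinen (2019), for Poisson control at high intensity, and to Saarinen and Taipale (2026), for stopping at Erlang dates. The closest result to ours is that of Dupuis and Wang (2005), who found the first-order loss in an optimal stopping problem on the regular grid.

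We ask instead which calendar is best. We impose no renewal, stationarity or mesh assumption, and the insurer may adapt both controls to all future dates. In the high-frequency limit, and for an initial surplus below the unrestricted barrier, we obtain a sharp lower bound on the loss and show that attaining it forces locally equal spacing. To our knowledge, no sharp comparison over all calendars was available.

For linear-quadratic control, even sampling is known to be optimal (see Antunes and Hespanha, 2023). The difficulty here is that the payout level at one date reacts to every later gap, so the loss is not a sum of costs of individual gaps. The natural gap-by-gap lower bound is in fact false (Remark 3). The main step is a sharp inequality, Theorem 3.1, showing that irregularity costs more than anticipation can recover.

We borrow several ideas. The link between singular control and stopping is classical (Karatzas and Shreve, 1984). Our boundary-layer recursion is the truncation scheme of Berger, Ciment and Rogers (1975), and its constants for equal gaps go back to Chernoff (1965) and Siegmund (1979). The verification uses a perturbed test function (Evans, 1989). The energy estimate follows the method of integral quadratic constraints (Megretski and Rantzer, 1997).

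Section 2 states the problem and the main results, and proves a verification theorem. Section 3 establishes the sharp inequality and deduces the main results. Section 4 evaluates the constants it needs. Technical proofs are in the Appendix.

## 2. Formulation of the problem

Let $W$ be a Brownian motion, and fix $\sigma,\delta>0$ and $\mu\ge\eta>0$. A *calendar* is a locally finite set $\mathcal T=\{t_1<t_2<\cdots\}\subset(0,\infty)$, and we put $t_0=0$. A strategy $\pi=(u,L)$ consists of a progressively measurable retention $u\in[0,1]$ and an adapted dividend process $L$. The process $L$ starts at $0$ and increases only by jumps $\Delta L_t\le X_{t-}$ at dates $t\in\mathcal T$. The surplus follows
$$dX_t=[\eta-(1-u_t)\mu]\,dt+\sigma u_t\,dW_t-dL_t,\qquad X_0=x,$$
and is stopped at $\tau=\inf\{t:X_t=0\}$. Put
$$V^\pi(x)=\mathbb E\int_{[0,\tau]}e^{-\delta t}dL_t,\qquad V(x;\mathcal T)=\sup_\pi V^\pi(x),$$
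$$\mathcal L^uf=\tfrac12\sigma^2u^2f''+[\eta-(1-u)\mu]f'-\delta f .$$

Let $v$ be the value function when dividends are unrestricted. We use the following facts from the explicit solutions of Højgaard and Taksar (1999) and Taksar (2000).

* The function $v$ is continuous, concave and $C^2$ on $(0,\infty)$, with $v(0)=0$. There is $b>0$ such that $\max_u\mathcal L^uv=0$, $v'>1$ and $v''<0$ on $(0,b)$, and $v(z)=z-b+\eta/\delta$ for $z\ge b$.
* The maximizer $u^*$ is Lipschitz, nondecreasing, and equal to $1$ on $[b_1,\infty)$ for some $b_1<b$. If $\mu>\eta$, then $u^*(0+)>0$ and $v''(0+)<0$. If $\mu=\eta$, then on $(0,b_1)$ we have $u^*(z)=z/b_1$, and $v$ is a multiple of $z^{p_0}$ with $0<p_0<1$.
* It is optimal to use the retention $u^*(X)$ and to reflect the surplus at $b$. We denote the resulting processes by $X^*$ and $L^*$.

**Throughout, $x\in(0,b)$ is fixed.** Define the loss of a calendar and the discounted dividend rate by
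$$\Lambda(\mathcal T)=v(x)-V(x;\mathcal T),\qquad m(t)\,dt=\mathbb E[e^{-\delta t}dL^*_t].$$
Thus $m(t)$ is $\frac12\sigma^2e^{-\delta t}$ times the density of $X_t^*$ at $b$. Near $b$, that density solves a forward equation with constant coefficients, a no-flux boundary condition and zero initial data. By boundary regularity and Hopf's lemma, $m$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Moreover $\int m=v(x)$. Every strategy satisfies $\mathbb EL_t\le x+\eta t$, so $\int\sqrt m<\infty$.

### 2.1. Main results

**Theorem 2.1.** *Let $\mathcal T_\varepsilon$ be calendars, with $\varepsilon\downarrow0$. Suppose that $\varepsilon$ times the counting measure of $\mathcal T_\varepsilon$ converges vaguely on $[0,\infty)$ to a Radon measure $\bar\nu$. Let $\nu$ be the density of its absolutely continuous part.*

*(i) We have*
$$\liminf_{\varepsilon\downarrow0}\frac{\Lambda(\mathcal T_\varepsilon)}{\varepsilon}\ \ge\ \frac\delta4\int_0^\infty\frac{m(t)}{\nu(t)}\,dt. \tag{2.1}$$

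*(ii) Suppose that $\bar\nu=\nu\,dt$ with $\nu$ continuous and positive on $(0,\infty)$. Suppose also that the right side of (2.1) is finite and that $\Lambda(\mathcal T_\varepsilon)/\varepsilon$ converges to it. Then, for every $\kappa>0$ and every compact $I\subset(0,\infty)$,*
$$\varepsilon\,\#\Big\{n:\ t_n\in I,\ \Big|\nu(t_n)\frac{t_{n+1}-t_n}{\varepsilon}-1\Big|>\kappa\Big\}\longrightarrow0. \tag{2.2}$$

*(iii) Suppose that $\nu$ is a positive step function with finitely many steps, and that on each step the dates have spacing $\varepsilon/\nu$. Then $\Lambda(\mathcal T_\varepsilon)/\varepsilon$ converges to the right side of (2.1).*

**Corollary 2.2.** *If $\varepsilon\,\#(\mathcal T_\varepsilon\cap[0,t])\to t$ for every $t$, then*
$$V(x;\mathcal T_\varepsilon)\le v(x)\Big[1-\frac{\delta\varepsilon}4\Big]+o(\varepsilon).$$
*Equality holds for $\mathcal T_\varepsilon=\varepsilon\mathbb N$, and equality implies (2.2) with $\nu\equiv1$. The inequality also holds for $\mathcal T_\varepsilon=\varepsilon\mathcal N\cap(0,\infty)$, where $\mathcal N$ is any simple stationary point process of intensity one that is independent of $W$. This remains true if all of $\mathcal N$ is disclosed at time zero.*

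**Theorem 2.3.** *Let $\Lambda_N$ be the infimum of $\Lambda(\mathcal T)$ over calendars with at most $N$ dates. Then*
$$\lim_{N\to\infty}N\Lambda_N=\frac\delta4\Big(\int_0^\infty\sqrt{m(t)}\,dt\Big)^2 .$$
*If calendars with at most $N$ dates have loss $\Lambda_N+o(1/N)$, then their empirical distributions converge to the density $\nu=\sqrt m/\int\sqrt m$, and (2.2) holds with $\varepsilon=1/N$.*

*Remark 1.* These statements are first-order asymptotics. We do not claim exact optimality at a fixed frequency, nor optimality among dates that depend on the surplus.

*Remark 2.* For Poisson dates of rate $1/\varepsilon$, the formulas of Kelbert and Moreno-Franco (2023) give the value $v(x)/v'(b_\varepsilon)$ for small $\varepsilon$, where $b-b_\varepsilon\sim\sigma\sqrt{\varepsilon/2}$. The relative loss in their model is therefore asymptotic to $\delta\varepsilon/2$.

### 2.2. Choosing a strategy and verification theorem

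Dividing $x,\eta,\mu$ by $\sigma$, we assume from now on that $\sigma=1$. Let $G_hf(y)=\mathbb Ef(y+W_h)$ and $G=G_1$. The marginal value of surplus at level $b-y$ should be close to $1+\delta U(t,y)$, with $U$ as in the next lemma.

**Lemma 2.4.** *Let $\mathcal T$ be infinite with all gaps at most $H$, and let $k=\pi H/8$. There are convex nondecreasing functions $w_n$ with*
$$(y^2-k)\mathbf 1_{\{y>\sqrt k\}}\le w_n(y)\le(y^+)^2, \tag{2.3}$$
*such that the function*
$$U(t,\cdot)=G_{t_n-t}w_n-(t_n-t),\qquad t_{n-1}\le t<t_n,$$
*satisfies $U(t_n-,\cdot)=w_n=U(t_n,\cdot)^+$. They can be chosen so that $U$ is periodic when the gaps are, and so that adding dates can only increase $U$.*

*The function $j=(y^+)^2-U$ satisfies $0\le j\le2H$, $|j_y|\le3\sqrt H$, and*
$$j_t+\tfrac12j_{yy}=-\mathbf 1_{\{y<0\}} \tag{2.4}$$
*between dates. For $y>\sqrt k$, equation (2.4) also holds across dates.*

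Let $c_n=\sup\{y:w_n(y)=0\}\in[0,\sqrt k]$. At each date,
$$j(t_n-,y)=\min\{j(t_n,y),(y^+)^2\}=\begin{cases}(y^+)^2,&y\le c_n,\\ j(t_n,y),&y\ge c_n.\end{cases} \tag{2.5}$$
Our *candidate strategy* uses the retention $u^*(X)$ and pays the excess over $b-c_n$ at date $t_n$.

Put $\ell(z,u)=-\mathcal L^uv(z)\ge0$. For any strategy, Itô's formula and localization give
$$\Lambda^\pi:=v(x)-V^\pi(x)=\mathbb E\int_0^\tau e^{-\delta t}\ell(X_t,u_t)\,dt+\mathbb E\sum_{t\le\tau}e^{-\delta t}\int_{X_t}^{X_{t-}}[v'(z)-1]\,dz. \tag{2.6}$$
The terminal term vanishes because $v(0)=0$ and $v$ grows linearly. Since $v''(b)=0$ and $v'''(b-)=2\delta$, there is $r_0\in(0,b-\max\{b_1,x\})$ such that
$$\begin{gathered}\ell(z,u)\ge\delta(z-b)^++\tfrac\mu2(1-u)\quad\text{for }z\ge b-r_0,\\ \ell(z,u^*(z))=\delta(z-b)^+,\qquad v'(b-y)-1\sim\delta y^2\quad\text{as }y\downarrow0.\end{gathered} \tag{2.7}$$

Write $O^\pi(R)=\mathbb E\int_0^\tau e^{-\delta t}R(t,X_t)\,dt$, and define $O^*$ in the same way from $X^*$.

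**Lemma 2.5.** *If $\Lambda^{\pi_\varepsilon}\to0$, then $O^{\pi_\varepsilon}(R)\to O^*(R)$ for every bounded continuous $R(t,z)$ that vanishes for $z\le b-r_0$.*

#### 2.2.1. Verification theorem

Suppose that the calendars $\mathcal T_\varepsilon$ are infinite with gaps at most $M\varepsilon$, and let $j_\varepsilon$ be given by Lemma 2.4. Interior estimates for the heat equation show that, along a subsequence,
$$j_\varepsilon/\varepsilon\to j_0\quad\text{locally uniformly on }[0,\infty)\times(0,\infty),\text{ together with derivatives}. \tag{2.8}$$

**Theorem 2.6 (Verification theorem).** *If the gaps are at most $M\varepsilon$ and (2.8) holds, then*
$$\lim_{\varepsilon\downarrow0}\frac{\Lambda(\mathcal T_\varepsilon)}\varepsilon=\delta\lim_{y\downarrow0}\int_0^\infty j_0(t,y)\,m(t)\,dt,$$
*and the candidate strategy is optimal up to $o(\varepsilon)$.*

*Proof.* Fix a small $\kappa>0$. Choose $r_1<r_0$ so small that $e^{\eta r_1}\le1+\kappa$ and $|v'(b-y)-1-\delta y^2|\le\kappa\delta y^2$ on $[0,r_1]$. Choose a smooth $\chi:\mathbb R\to[0,1+\kappa]$ such that:

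* $\chi=e^{\eta y}$ on $[0,r_1/2]$, and $\chi=0$ on $[r_1,\infty)$;
* $\chi\ge1-\kappa$ on $(-\infty,0]$, and $\chi$ is constant on $(-\infty,-r_1]$.

Define
$$\Phi(t,z)=\delta\int_{b-z}^\infty\chi(y)j_\varepsilon(t,y)\,dy,\qquad \mathcal Df=(\chi'-\eta\chi)f_y+(\tfrac12\chi''-\eta\chi'-\delta\chi)f .$$
By (2.4), between dates,
$$(\partial_t+\mathcal L^1)\Phi=\delta\int_{b-z}^\infty[-\chi\mathbf 1_{\{y<0\}}+\mathcal Dj_\varepsilon]\,dy .$$
On $y<0$ we have $\mathcal Dj_\varepsilon=O(\sqrt\varepsilon)$. Also $\Phi_z$ and $\Phi_{zz}$ are $O(\sqrt\varepsilon)$. Hence, for small $\varepsilon$,
$$(\partial_t+\mathcal L^u)\Phi=\varepsilon R_\varepsilon-[1+O(\kappa)]\,\delta(z-b)^++O(\sqrt\varepsilon)(1-u)\mathbf 1_{\{z>b-r_1\}},$$
where
$$R_\varepsilon(t,z)=\delta\int_{(b-z)^+}^\infty\mathcal D(j_\varepsilon/\varepsilon)\,dy.$$
The coefficient of $f_y$ in $\mathcal D$ vanishes on $[0,r_1/2]$. So $R_\varepsilon$ is uniformly bounded and converges locally uniformly to the function $R_0$ formed with $j_0$.

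At a date $t$, the jump of $\Phi(t,X_t)$ is
$$\delta\int_{b-X_t}^\infty\chi\,[j_\varepsilon(t,y)-j_\varepsilon(t-,y)]\,dy-\delta\int_{b-X_{t-}}^{b-X_t}\chi\,j_\varepsilon(t-,y)\,dy .$$
By (2.5), this is at least $-[1+O(\kappa)]\int_{X_t}^{X_{t-}}(v'-1)$. For the candidate strategy it equals an expression of this form.

Now apply Itô's formula, using $\Phi(0,x)=\Phi(t,0)=0$, and compare with (2.6) and (2.7). With an absolute constant $C$,
$$\begin{aligned}\varepsilon O^\pi(R_\varepsilon)&\le(1+C\kappa)\Lambda^\pi&&\text{for every strategy},\\ \varepsilon O^\pi(R_\varepsilon)&\ge(1-C\kappa)\Lambda^\pi&&\text{for the candidate}.\end{aligned}$$
The second inequality shows that the candidate has loss $O(\varepsilon)$. Lemma 2.5 therefore applies both to the candidate and to $\varepsilon^2$-optimal strategies. For both, $O^\pi(R_\varepsilon)\to O^*(R_0)$.

To identify $O^*(R_0)$, replace $j_\varepsilon(t,y)$ by $j_0(t,y+y_0)$, with $y_0>0$, in the definition of $\Phi$ for $z\le b$. Let $R_0^{y_0}$ be $R_0$ with $j_0$ shifted in the same way. Itô's formula for $X^*$ gives
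$$O^*(R_0^{y_0})=\delta\int_0^\infty j_0(t,y_0)m(t)\,dt.$$
As $y_0\downarrow0$, $R_0^{y_0}\to R_0$ boundedly. Letting $\kappa\downarrow0$ completes the proof. ∎

## 3. Solving the boundary-layer problem and describing the optimal calendars

Consider a calendar that repeats the gaps $h_1,\dots,h_N$ periodically, with period $T=\sum h_n$. Here and in Sections 3.1 and 3.2 we index the dates backwards in time, so that
$$w_n=(G_{h_n}w_{n-1}-h_n)^+,\qquad n\in\mathbb Z/N\mathbb Z .$$
For $y>\sqrt k$, the function $j$ is a bounded $T$-periodic solution of the backward heat equation. Expand it in a Fourier series in $t$. The zero mode is bounded and affine in $y$, hence constant, and the other modes decay exponentially. Therefore
$$F(h_1,\dots,h_N):=\int_0^Tj(t,y)\,dt\quad\text{does not depend on }y\ge\sqrt k . \tag{3.1}$$
Moreover, $w_n(y)-(y^2-F/T)$ and its derivatives decay exponentially as $y\to\infty$. By Brownian scaling, $F$ is homogeneous of degree two.

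**Theorem 3.1.** *We have $F(h,\dots,h)=Nh^2/4$. For all $N\ge1$, all gaps $h_n>0$ and all $a>0$,*
$$F(h_1,\dots,h_N)\ \ge\ \sum_{n=1}^N\Big[\frac{ah_n}2-\frac{a^2}4+\frac{(h_n-a)^2}{1000}\Big].$$
*In particular $F\ge T^2/(4N)$, with equality only for equal gaps.*

By scaling, we may take $a=1$. The auxiliary results below are proved in the Appendix. We write $\langle f,g\rangle=\int_{\mathbb R}fg$.

### 3.1. The regular calendar

Let $w=(Gw-1)^+$ be the solution for unit gaps, and let $c=\sup\{y:w(y)=0\}$. Put
$$r=(1-Gw)^+,\qquad p=-r'=(G-1)w'.$$
Then $p$ is a probability density on $(-\infty,c]$. Let $Y$ have density $p$. For a Fourier variable $\xi$ we write $q=\xi^2/2$.

**Lemma 3.2.** *We have $\mathbb EY=0$, $\mathbb EY^2=F(1)=1/4$, and*
$$\langle p,G_sw\rangle=\frac s2,\qquad|\hat p(\xi)|^2=\frac{1-e^{-q}}q .$$
*The function $s_h=(G_h-1)w-h(G-1)w$ satisfies $\langle w',s_h\rangle=-h(h-1)/4$.*

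### 3.2. Irregular calendars

We compare an arbitrary periodic solution with $w$. Writing $h=h_n$, set
$$r_n=(h-G_hw_{n-1})^+,\qquad e_n=w_n-w,\qquad D_n=e_n-G_he_{n-1},$$
$$\alpha_n=\langle w',r_n\rangle,\qquad\beta_n=\langle p,w_n\rangle=\langle p,e_n\rangle,$$
and
$$Z_n=\langle s_h,e_{n-1}'\rangle-\alpha_n-\beta_n-(h-1)\beta_{n-1}, \tag{3.2}$$
$$\mathcal E_n=\tfrac12\|D_n\|_2^2+\tfrac12\int_0^h\|G_se'_{n-1}\|_2^2\,ds-\langle s_h,e_n\rangle .$$

**Lemma 3.3.** *We have*
$$F=\sum_n\Big[\frac{h_n^2}4+Z_n\Big],\qquad\sum_n[\mathcal E_n+\langle w,r_n\rangle]\le0, \tag{3.3}$$
$$Z_n=\langle G_he_{n-1}',D_n\rangle+\langle(G_h-G)w',\,e_n-e_{n-1}\rangle. \tag{3.4}$$

The terms $Z_n$ carry the interaction between different gaps. Adding a multiple of $\mathcal E_n+\langle w,r_n\rangle$ will let us bound each of them in terms of $h_n$ alone.

#### 3.2.1. Moderate gaps

Put $\gamma=e^{-hq}$, $\gamma_1=e^{-q}$ and $\omega(q)=q/(1-e^{-q})$. The function $\omega$ is convex, with $1/2\le\omega'\le1$. Define, by continuity when $h=1$,
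$$\rho=\frac{\omega(hq)-\omega(q)}{(h-1)q},\qquad\tilde\gamma=\frac{\gamma_1-\gamma}{(h-1)q},$$
$$A(h)=\frac1\pi\int_0^\infty\tilde\gamma\,\frac{1-\rho}{1+\gamma}\,d\xi,\qquad B(h)=\frac1{4\pi}\int_0^\infty\rho^2(1-\gamma_1)\frac{1-\gamma}{1+\gamma}\,\frac{d\xi}{q^2}.$$

**Proposition 3.4.** *If $\lambda>0$ and $\lambda^2h>1$, then*
$$Z_n+\lambda\mathcal E_n\ge-C_\lambda(h)(h-1)^2,\qquad C_\lambda(h)=\frac{\lambda^2h}{\lambda^2h-1}\Big[\lambda B(h)+\frac{A(h)}\lambda\Big].$$

#### 3.2.2. Short gaps

The preceding estimate degenerates for small $h$. There we also use the pointwise bounds $0\le r_n\le h$.

**Proposition 3.5.** *If $h<1/3$, then*
$$Z_n+\tfrac52[\mathcal E_n+\langle w,r_n\rangle]\ge-0.247\,(h-1)^2 .$$

#### 3.2.3. Long gaps

**Proposition 3.6.** *Let $H$ be the longest gap. Splitting it into a gap $2H/3$, followed in calendar time by a gap $H/3$, decreases $F$ by at least $H^2/45$.*

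*Proof of Theorem 3.1.* The value for equal gaps follows from Lemma 3.2 and scaling.

Let $C(h)=0.247$ for $h<1/3$, and $C(h)=C_{5/2}(h)$ for $1/3\le h\le3$. By Lemma 4.1, $C(h)\le0.247$. Put
$$\varphi(h)=\begin{cases}[\frac14-C(h)](h-1)^2,&h\le3,\\ (h-1)^2/1000,&h>3.\end{cases}$$
It suffices to prove
$$F\ge\sum_n\Big[\frac{h_n}2-\frac14+\varphi(h_n)\Big]. \tag{3.5}$$
If all gaps are at most $3$, add $5/2$ times the inequality in (3.3) to the identity in (3.3). Then (3.5) follows from Propositions 3.4 and 3.5.

In general, split a longest gap repeatedly until all gaps are at most $3$. This takes finitely many steps. By Proposition 3.6, inequality (3.5) passes back through each step provided that
$$\frac{H^2}{45}+\varphi\Big(\frac{2H}3\Big)\ge\frac14+\frac{(H-1)^2}{1000},\qquad H>3 .$$
For $H\ge7/2$ this holds because $H^2/45-1/4\ge(1/45-1/49)H^2>H^2/1000$.

For $3<H<7/2$, put $s=(H/3)^2\in(1,1.37)$. Lemma 4.1 gives $\varphi(2H/3)\ge0.206-0.145s>0$. The left side is then at least $0.206+0.055s>0.26$, while the right side is below $0.257$. ∎

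*Remark 3.* Theorem 3.1 would follow by convexity if $F\ge\sum h_n^2/4$, but this inequality is false. Take $(h_1,h_2)=(h,1-h)$. Then $w_2\ge w$ and $(1-G)e_2=G_{1-h}r_1+r_2-r$. Pairing with $w'$ and using (A.2) gives
$$\tfrac14-F=\langle p,w_2\rangle+\langle G_{1-h}w',r_1\rangle .$$
Both terms are nonnegative. The slope of $w_2$ is bounded away from zero on its support, uniformly for small $h$. So if the first term is at most $h$, then $c_2\to c$ as $h\downarrow0$, and the second term is $h\,Gw(c)+o(h)=h+o(h)$. In either case $F\le\frac14-h+o(h)$, whereas $\sum h_n^2/4=\frac14-\frac h2+O(h^2)$.

### 3.3. From periodic to arbitrary calendars

For a compact interval $I$, let $F_\varepsilon(I)$ be the value of $F$ on the gaps of $\mathcal T_\varepsilon$ contained in $I$.

**Lemma 3.7.** *Under the assumptions of Theorem 2.6, there is a bounded function $K\ge0$ such that, for every compact interval $I$,*
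$$\int_IK=\lim_{\varepsilon\downarrow0}\frac{F_\varepsilon(I)}\varepsilon,\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\frac{\Lambda(\mathcal T_\varepsilon)}\varepsilon=\delta\int_0^\infty Km .$$

*Proof of Theorem 2.1.* (i) Pass to a subsequence realizing the lower limit. Fix $M$ and add the dates $M\varepsilon\mathbb N$, which can only reduce the loss. Along a further subsequence, Lemma 3.7 applies to the enlarged calendars. Theorem 3.1, with $a\varepsilon$ in place of $a$, gives
$$\int_IK\ge\frac{a|I|}2-\frac{a^2}4\Big[\bar\nu(I)+\frac{|I|}M\Big].$$
Apply Lebesgue's differentiation theorem and optimize over $a$. This yields $K\ge1/[4(\nu+1/M)]$ almost everywhere. Letting $M\to\infty$ proves (2.1).

(ii) We may take $\kappa\le1$. Suppose that (2.2) fails. Along a subsequence, $\varepsilon$ times the counting measure of the offending dates converges to a nonzero measure. This measure has a density $\nu_0\le\nu$.

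Repeat the preceding argument on a short interval $I$ around $t>0$, with $a=1/\nu(t)$. Every offending gap there differs from $a\varepsilon$ by at least $\kappa a\varepsilon/2$. All but $|I|/(M\varepsilon)+2$ of these gaps remain gaps of the enlarged calendar inside $I$. The quadratic term in Theorem 3.1 therefore gives
$$K\ge\Big[\frac1{4\nu}+\frac{\kappa^2\nu_0}{4000\,\nu^2}-\frac1{M\nu^2}\Big]^+\quad\text{a.e.}$$
Since $m>0$, letting $M\to\infty$ gives strict inequality in (2.1). This is a contradiction.

(iii) The gaps are $O(\varepsilon)$, and Theorem 3.1 gives $K=1/(4\nu)$ for every subsequential limit. Apply Lemma 3.7. ∎

*Proof of Corollary 2.2.* Take $\nu\equiv1$ and use $\int m=v(x)$. For a stationary point process, the ergodic theorem shows that the hypothesis of Theorem 2.1 holds almost surely, with a random constant $\nu$ of mean one. Given any sequence of strategies, condition on $\mathcal N$ and apply (2.1). Fatou's lemma and $\mathbb E[1/\nu]\ge1$ finish the proof. ∎

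*Proof of Theorem 2.3.* Put $\varepsilon=1/N$. Every subsequential limit $\bar\nu$ has mass at most one. By the Cauchy–Schwarz inequality, $\int m/\nu\ge(\int\sqrt m)^2$, with equality only if $\bar\nu$ has density $\sqrt m/\int\sqrt m$. In view of Theorem 2.1(i) and (ii), only the upper bound on $\Lambda_N$ remains.

Fix a small $\kappa>0$ and a large integer $T$. Choose a positive step function $\nu$, equal to $1$ after $T$, such that
$$\int_0^T\nu\le1-\kappa,\qquad\int_0^\infty\frac m\nu\le(1+3\kappa)\Big(\int_0^\infty\sqrt m\Big)^2 .$$
Let $\mathcal T'$ be the calendar of Theorem 2.1(iii). Let $\mathcal T$ agree with $\mathcal T'$ up to time $T$. For each integer $i\ge T$ with $Ne^{-\delta i/2}\ge1$, give $\mathcal T$ exactly $\lceil Ne^{-\delta i/2}\rceil$ equally spaced dates in $(i,i+1]$, the last at $i+1$. For $T$ large, and then $N$ large, $\mathcal T$ has at most $N$ dates.

Given a strategy for $\mathcal T'$, keep its retention and postpone each payment to the next date of $\mathcal T$. This cannot cause earlier ruin. If the original strategy is ruined while payments are pending, take $u=1$ and pay out everything at the next date. Since $\eta>0$, the expected payment is at least the pending amount.

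A payment in $(i,i+1]$ thus loses at most the fraction $(1+\delta)e^{\delta i/2}/N$ of its value. This also covers payments after the last date. Since $\mathbb EL_t\le x+\eta t$,
$$\Lambda(\mathcal T)-\Lambda(\mathcal T')\le\frac CN\sum_{i\ge T}(1+i)e^{-\delta i/2}\le\frac\kappa N$$
for $T$ large. Apply Theorem 2.1(iii) and let $\kappa\downarrow0$. ∎

## 4. Numerical results

The following bounds are used in Section 3. They come from closed-form expressions and require no quadrature.

**Lemma 4.1.**

*(i) For $h\le1/2$, we have $A(h)\le0.2/(1+\sqrt h)$ and $B(h)\le0.0176$.*

*(ii) For $1/3\le h\le3$, we have $C_{5/2}(h)\le0.245$.*

*(iii) For $2\le h\le3$, we have $C_{5/2}(h)\le0.145(h/2)^2+0.044$.*

*Proof.* The divided difference $\rho$ increases in each of its nodes $q$ and $hq$. With $z=e^{-s}$, its values at the nodes $(s,2s)$ and $(s,3s)$ are
$$\frac1{1+z}\qquad\text{and}\qquad\frac{2+z}{2(1+z+z^2)}. \tag{4.1}$$

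*Bounds on $A$.* The function $\tilde\gamma$ is the average of $e^{-sq}$ over $s$ between $1$ and $h$. Hence $\int_0^\infty\tilde\gamma\,d\xi=\sqrt{2\pi}/(1+\sqrt h)$.

For $h\le1/2$, (4.1) gives $(1-\rho)/(1+\gamma)\le\gamma/(1+\gamma)^2\le1/4$. This proves the first bound in (i).

For $h\le3$, use (4.1) with $z=\gamma^{1/3}$ to get
$$\frac{1-\rho}{1+\gamma}\le\frac{z+2z^2}{2(1+z+\dots+z^5)}\le\frac3{10}.$$
The last step follows from $2z+7z^2\le\frac23+\frac{17}2z^2\le3+9z^4\le3(1+z^3+z^4+z^5)$. Thus $A(h)\le0.24/(1+\sqrt h)$ for $h\le3$.

*Bounds on $B$.* The function $B$ is increasing in $h$. Put $z=e^{-q/2}$ for $h=1/2$, and $z=e^{-q}$ for $h=1,2,3$. By (4.1), the integrand of $B(h)$ is at most $(1-z)^2f_h(z)/q^2$, with $f_h$ as in Table 1. For $h=1$ we have used $\rho\le1/(1+z)$.

| $h$ | $f_h(z)$ | majorant on $[0,1]$ | bound on $B(h)$ |
|---|---|---|---|
| $1/2$ | $(1+z)^{-2}$ | $1-\frac54z+\frac12z^2$ | $0.0176$ |
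| $1$ | $(1+z)^{-3}$ | $1-\frac{25}{16}z+\frac{11}{16}z^2$ | $0.038$ |
| $2$ | $[(1+z)(1+z^2)]^{-1}$ | $1-z+\frac14z^2$ | $0.053$ |
| $3$ | $(1+z/2)^2/(1+z+\dots+z^5)$ | $1-\frac58z^2$ | $0.074$ |

*Table 1. Bounds on $B$.*

The first two majorants are Hermite interpolants at the nodes $0,1,1$ of functions with negative third derivative. For the last two, clearing denominators leaves the nonnegative differences
$$\tfrac14z^2(1-z)(1+2z-z^2)\qquad\text{and}\qquad\tfrac18[z^2+3(z^3+z^4+z^5)-5(z^6+z^7)].$$

Integrating $\int_0^\infty e^{-sq}d\xi=\sqrt{\pi/(2s)}$ twice in $s$ gives
$$\frac1{4\pi}\int_0^\infty(1-e^{-q})^2e^{-lq}\,\frac{d\xi}{q^2}=\frac{l^{3/2}-2(l+1)^{3/2}+(l+2)^{3/2}}{3\sqrt{2\pi}} .$$
For $l=0,1,2$ the numerators are $0.828427\ldots$, $0.539298\ldots$ and $0.436122\ldots$. This yields the last column of Table 1, with an extra factor $2^{-3/2}$ in the first row. It also completes (i).

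On each interval in Table 2, bound $B$ at the right endpoint and the other terms of $C_{5/2}$ at the left endpoint. This proves (ii).

| interval | $[\frac13,\frac12]$ | $[\frac12,1]$ | $[1,2]$ | $[2,3]$ |
|---|---|---|---|---|
| bound on $\lambda^2h/(\lambda^2h-1)$ | $25/13$ | $25/17$ | $25/21$ | $25/23$ |
| bound on $C_{5/2}$ | $0.202$ | $0.223$ | $0.215$ | $0.245$ |

*Table 2. Bounds on $C_{5/2}$.*

For $h\ge2$, the substitution $q'=hq/2\ge q$ gives $B(h)\le(h/2)^{3/2}B(2)$. Hence $C_{5/2}(h)\le\frac{25}{23}[0.1325(h/2)^2+0.04]$, which implies (iii). ∎

## Appendix A. Proofs of some technical results

### A.1. Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* For $h\le H$, the map $f\mapsto(G_hf-h)^+$ preserves order, convexity and monotonicity. It preserves the upper bound in (2.3), because $G_h(y^+)^2\le(y^+)^2+h$.

Let $f_0$ be the lower bound in (2.3). For $y\ge\sqrt k$, put $S=\sqrt k-y-W_h$. Then
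$$G_hf_0(y)-h-(y^2-k)=\mathbb E[2\sqrt k\,S-S^2;\ S>0].$$
By the monotone likelihood ratio property, $\mathbb E[S^2;S>0]/\mathbb E[S;S>0]$ increases with $\mathbb ES\le0$. At mean zero it equals $\sqrt{\pi h/2}\le2\sqrt k$. So the lower bound is preserved as well.

Start the recursion from $(y^+)^2$ at a date $t_n$ and let $n\to\infty$. The resulting functions decrease to a solution. Periodicity and monotonicity in the calendar follow from this construction.

We have shown that $-H\le U\le(y^+)^2$, and that $U\ge y^2-k$ for $y\ge\sqrt k$. Hence $0\le j\le2H$, and $U$ does not jump when $y\ge\sqrt k$. Convexity of $U$ gives $|j_y|\le s+2H/s$ for every $s>0$. Equation (2.4) follows from $U_t+\frac12U_{yy}=1$. ∎

*Proof of Lemma 2.5.* The measures $O^{\pi_\varepsilon}$ are tight, by discounting and by (2.6)–(2.7). By the Stone–Weierstrass theorem, it suffices to treat $R=e^{-at}g(z)$, where $a\ge0$ and $g$ is smooth, bounded and zero near $0$.

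Let $f(z)$ be $O^*(R)$ for initial surplus $z\le b$. It solves
$$\mathcal L^{u^*}f-af+g=0,\qquad f(0+)=0,\qquad f'(b)=0.$$
Given $\kappa>0$, extend $f$ to a $C^2$ function that is eventually constant and has $|f'|\le\kappa$ on $[b,\infty)$. We claim that
$$|\mathcal L^uf-af+g|\le\kappa+C_\kappa\,\ell(z,u),\qquad|f'|\le\kappa+C_\kappa(v'-1).$$

For $z\ge b-r_0$, both inequalities follow from continuity and (2.7).

For $z<b-r_0$, concavity in $u$ gives $\ell\ge\frac12|v''|(u-u^*)^2$. The first left side is at most
$$|u-u^*|\,(\mu|f'|+u^*|f''|)+\tfrac12(u-u^*)^2|f''| .$$
It is therefore enough to know that $(|f'|+u^*|f''|)^2+|f''|\le C|v''|$ and $|f'|\le Cv'$ on this range. If $\mu>\eta$, then $f'$ and $f''$ are bounded and $|v''|$ is bounded away from zero. If $\mu=\eta$, the equation near $0$ is of Euler type, so $f$ is a multiple of $z^{p_1}$ there, with $p_1\ge p_0$. The bounds hold in both cases.

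Itô's formula for $e^{-(\delta+a)t}f(X_t)$, together with (2.6), now gives
$$|f(x)-O^\pi(R)|\le\kappa[1/\delta+v(x)]+C_\kappa\Lambda^\pi .$$
Let $\Lambda^\pi\to0$ and then $\kappa\downarrow0$. ∎

### A.2. Proofs of Lemmas 3.2 and 3.3

For the functions used below, differentiating $\int_{-\infty}^RG_sf\,G_{h-s}g$ in $s$ gives Green's identity
$$\int_{-\infty}^R(g\,G_hf-f\,G_hg)=\frac12\int_0^h\big[(G_sf)'\,G_{h-s}g-G_sf\,(G_{h-s}g)'\big](R)\,ds. \tag{A.1}$$
These functions vanish on a left half-line. At $+\infty$ they agree with polynomials up to exponentially small errors. Hence the right side can be computed from those polynomials as $R\to\infty$.

*Proof of Lemma 3.2.* Let $Q(a)=\langle p,w'(\cdot+a)\rangle$. For $a\le0$ the supports do not overlap, so $Q(a)=0$. Identity (A.1), with $f=w'$, $g=w'(\cdot+a)$ and $h=1$, gives $Q(a)-Q(-a)=2a$. Hence $Q(a)=2a^+$, and
$$\mathbb Ew(a+Y)=(a^+)^2 .$$
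Applying $G_s$ at $a=0$ gives $\langle p,G_sw\rangle=s/2$. Letting $a\to\infty$ gives $\mathbb EY=0$ and $\mathbb EY^2=F(1)$.

Applying $G-1$ to $Q$ gives
$$\langle p,p(\cdot+a)\rangle=\int_0^1(2\pi s)^{-1/2}e^{-a^2/(2s)}ds .$$
Thus $|\hat p|^2=\int_0^1e^{-sq}ds$ and $2\,\mathbb EY^2=1/2$.

Finally, (A.1) with $f=w$ and $g=w'$ gives
$$\int_{-\infty}^R(w'G_hw-wG_hw')=hR^2+\frac h4-\frac{h^2}2+o(1).$$
The same integral with a plus sign equals $w(R)G_hw(R)$. Hence $\int_{-\infty}^Rw'(G_h-1)w=hR^2-h^2/4+o(1)$, and the last assertion follows. ∎

*Proof of Lemma 3.3.* Put $d_n=r_n-hr$. From $w_n=G_hw_{n-1}-h+r_n$ and $w=Gw-1+r$ we get
$$D_n=s_h+d_n .$$
All the $e_n$ vanish for $y\le0$ and tend to the same limit $e_\infty=\frac14-F/T$ at $+\infty$. The functions $e_n'$, $e_n-e_{n-1}$, $D_n$, $d_n$ and $s_h$ decay exponentially at both ends.

By (A.1),
$$\langle w',(1-G_h)e_{n-1}\rangle=he_\infty-\langle(G_h-1)w',e_{n-1}\rangle=he_\infty+\langle s_h,e_{n-1}'\rangle-h\beta_{n-1}. \tag{A.2}$$
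Since $w'r=0$, Lemma 3.2 gives $\langle w',D_n\rangle=\alpha_n-h(h-1)/4$. Therefore
$$\langle w',e_n-e_{n-1}\rangle=\frac{hF}T-\frac{h^2}4+\alpha_n+h\beta_{n-1}-\langle s_h,e_{n-1}'\rangle .$$
Sum over a period and use $\sum(\beta_n-\beta_{n-1})=0$. This gives the identity in (3.3).

The relations $w_nr_n=wr=0$ and $w_n'r_n=w'r=0$ give
$$\langle e_n,d_n\rangle=-\langle w,r_n\rangle-h\langle w_n,r\rangle\le-\langle w,r_n\rangle,\qquad\langle e_n',d_n\rangle=-\alpha_n-h\beta_n. \tag{A.3}$$
Moreover, $\int[e_{n-1}^2-(G_he_{n-1})^2]=\int_0^h\|G_se'_{n-1}\|_2^2\,ds$. It follows that
$$\langle e_n,d_n\rangle=\mathcal E_n+\tfrac12\int(e_n^2-e_{n-1}^2).$$
Summation proves the inequality in (3.3).

Inserting the second relation of (A.3) into (3.2) gives
$$Z_n=\langle e_n',D_n\rangle+\langle s_h'+(h-1)p,\ e_n-e_{n-1}\rangle .$$
This is (3.4), because $\langle D_n',D_n\rangle=0$ and $s_h'+(h-1)p=(G_h-G)w'$. ∎

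### A.3. Proofs of Propositions 3.4, 3.5 and 3.6

For $\xi\ne0$, write
$$E=\frac{\widehat{e_{n-1}'}}{i\xi},\qquad D=\hat D_n,\qquad\hat w=-\frac{\hat p}{i\xi(1-\gamma_1)}.$$
Lemma 3.2 gives
$$|\hat w|^2=\frac1{2q^2(1-\gamma_1)}. \tag{A.4}$$
Only this modulus will be needed. Put $\Delta=\gamma-\gamma_1$ and $S=h(1-\gamma_1)-(1-\gamma)$. The transforms of $s_h$ and $(G_h-G)w'$ are $S\hat w$ and $i\xi\Delta\hat w$.

In particular, $s_h$ has integral zero. After an integration by parts, Plancherel's formula therefore applies to $\langle s_h,e_n\rangle$, and
$$\mathcal E_n=\frac1{2\pi}\int_{\mathbb R}\Big\{\tfrac12|D|^2+\tfrac12(1-\gamma^2)|E|^2-\operatorname{Re}\big[S\hat w\,\overline{(D+\gamma E)}\big]\Big\}d\xi. \tag{A.5}$$

*Proof of Proposition 3.4.* By (3.4) and (A.5), $Z_n+\lambda\mathcal E_n$ is $1/(2\pi)$ times the integral of
$$\tfrac\lambda2|D|^2+\tfrac\lambda2(1-\gamma^2)|E|^2+\operatorname{Re}\Big[i\xi\gamma E\bar D+(i\xi\Delta-\lambda S)\hat w\bar D-\big(i\xi\Delta(1-\gamma)+\lambda\gamma S\big)\hat w\bar E\Big].$$
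Since $h\xi^2\gamma^2\le1-\gamma^2$,
$$\Omega:=1-\gamma^2-\frac{\xi^2\gamma^2}{\lambda^2}\ \ge\ (1-\gamma^2)\Big(1-\frac1{\lambda^2h}\Big)>0 .$$
Complete the square first in $D$ and then in $E$. The integrand is at least $-|\hat w|^2\mathcal Q/(2\lambda\Omega)$, where
$$\begin{aligned}\mathcal Q&=\xi^2[(1-\gamma)\Delta+\gamma S]^2+\gamma^2\Big[\lambda S+\frac{\xi^2\Delta}\lambda\Big]^2+\Omega\,[\xi^2\Delta^2+\lambda^2S^2]\\&=\lambda^2S^2+2\xi^2\Delta[(1-\gamma)\Delta+\gamma S].\end{aligned}$$
The definitions give
$$S=(h-1)\rho(1-\gamma)(1-\gamma_1),\qquad\Delta=-(h-1)q\tilde\gamma,$$
$$(1-\gamma)\Delta+\gamma S=-(h-1)(1-\rho)(1-\gamma)(1-\gamma_1).$$
Substitute these expressions, (A.4) and the lower bound on $\Omega$, and integrate. ∎

*Proof of Proposition 3.5.* Put $\theta=\sqrt{3h}\in(0,1)$, $\bar\theta=1-\theta$ and $\lambda_0=\frac52-\sqrt6>0.05$.

*Step 1: a second bound on $Z_n$.* Since $r_n\le h$, Lemma 3.2 gives
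$$\beta_n-\beta_{n-1}\le\langle p,(G_h-1)w_{n-1}\rangle=\frac h2+\langle(G_h-1)p,e_{n-1}\rangle .$$
Use (3.2), the second equality in (A.2), and $w'+p=Gw'$. This yields
$$Z_n\ge-\alpha_n-\frac h2-\langle(G_h-1)Gw',e_{n-1}\rangle .$$
Let $s=(1+h)/2$ and $f=hG_sp-(G_h-1)Gw'$. The function $G_s(y^+)^2$ equals $s/2$ at $0$ and has second derivative at most $2$. So (2.3) and Lemma 3.2 give
$$\langle G_sp,e_{n-1}\rangle\le\langle p,G_s(y^+)^2\rangle-\frac s2\le\mathbb EY^2=\frac14 .$$
Hence $Z_n\ge-\alpha_n-\frac34h+\langle f,e_{n-1}\rangle$. The left side of the proposition is therefore at least
$$\theta\Big[Z_n+\frac{\sqrt6}\theta\mathcal E_n\Big]+\big[\bar\theta\langle f,e_{n-1}\rangle+\lambda_0\mathcal E_n\big]-\big\langle\bar\theta w'-\tfrac52w,\,r_n\big\rangle-\tfrac34\bar\theta h. \tag{A.6}$$

*Step 2: the first bracket.* Apply Proposition 3.4 with $\lambda=\sqrt6/\theta$, so that $\lambda^2h=2$. The first term of (A.6) is at least
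$$-(1-h)^2\big[2\sqrt6\,B(h)+2\theta^2A(h)/\sqrt6\,\big].$$

*Step 3: the second bracket.* We have $\hat f=-i\xi\Gamma\hat w$, where
$$0\le\Gamma=2e^{-(1+h/2)q}\Big[h\sinh\frac q2-\sinh\frac{hq}2\Big]\le\frac{hq^2}{24}(1-\gamma_1)\sqrt{\gamma\gamma_1}.$$
Here we used $0\le\sinh z-z\le\frac{z^2}6\sinh z$. In particular $f$ has integral zero.

Use (A.5) and minimize over $D$ and $E$. Since $1-\gamma^2\ge2hq\gamma$, the second bracket is at least
$$-\lambda_0(1-h)^2B(h)-\frac{\bar\theta^2}{4\pi\lambda_0}\int_{\mathbb R}\frac{hq^2e^{-q}}{1152}\,d\xi\ \ge\ -\lambda_0(1-h)^2B(h)-0.003\,h\bar\theta^2 .$$

*Step 4: the third term.* Let $k=\pi/8$. For $y\ge0$, convexity and (2.3) give $w(y)+\sqrt k\,w'(y)\le(y+\sqrt k)^2$ and $y^2\le w(y)+k$. Thus
$$w'\le2\sqrt{w+k}+2\sqrt k\le2.51+1.6\,w .$$
Use $0\le r_n\le h$ and substitute $z=w(y)$:
$$\big\langle\bar\theta w'-\tfrac52w,r_n\big\rangle\le h\int_0^\infty\Big(\bar\theta-\frac{2.5z}{2.51+1.6z}\Big)^+dz\le0.502\,\frac{h\bar\theta^2}\theta .$$
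For the last step, the integrand is convex, starts at $\bar\theta$, and vanishes for $z\ge2.51\bar\theta/(2.5\theta)$.

*Step 5: summation.* The terms without the factor $(1-h)^2$ total at most
$$\frac{h\bar\theta}\theta\,(0.75\,\theta+0.505\,\bar\theta)\le\frac{\theta\bar\theta}4 .$$
By convexity in $h$, $(1-h)^{-2}\le1+\frac54\theta^2$. Lemma 4.1(i) gives $(2\sqrt6+\lambda_0)B(h)\le0.088$ and $2\theta^2A(h)/\sqrt6\le0.104\,\theta$. So (A.6) is at least $-(1-h)^2$ times
$$0.088+\Big[0.104\,\theta+\frac{\theta\bar\theta}4\Big]+\frac5{16}\theta^3\bar\theta\ \le\ 0.088+0.354^2+\frac5{16}\cdot\frac{27}{256}\ <\ 0.247 .\qquad∎$$

*Proof of Proposition 3.6.* By scaling, take $H=1$ and $k=\pi/8$. Let $\Psi$ be the standard normal distribution function, and put
$$g(y)=G(y^+)^2=(1+y^2)\Psi(y)+y\Psi'(y).$$
Let $U$ and $\tilde U\ge U$ be the solutions before and after the split, and let $t'$ be the new date. By (2.3),
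$$\tilde U(t'-,y)-U(t',y)\ge[-U(t',y)]^+\ge f(y):=\tfrac13\big[1-g(\sqrt3\,y)\big]^+ .$$
On the interval of length $2/3$ preceding $t'$, the difference $\tilde U-U$ solves the backward heat equation. Apply (3.1) at $y=\sqrt k$. The decrease of $F$ is at least $\int_0^{2/3}G_sf(\sqrt k)\,ds$.

Since $g(1/2)>1$, the function $f$ vanishes for $y\ge\sqrt k$. The last integral therefore equals $\int P'f$, where
$$P(y)=G_{2/3}\big((\cdot-\sqrt k)^+\big)^2(y)=\tfrac23\,g\big(\sqrt{3/2}\,(y-\sqrt k)\big).$$
Let $Y_1$ have distribution function $\min\{g,1\}$. Then $\int P'f=\frac13\mathbb EP(Y_1/\sqrt3)$, and
$$\mathbb EY_1\ge\tfrac12-\int_{-\infty}^{1/2}g=\tfrac12-\tfrac{13}{24}\Psi(\tfrac12)-\tfrac34\Psi'(\tfrac12)>-0.14 .$$
The function $P$ is convex and increasing, and $\sqrt{3/2}\,(\sqrt k+0.14/\sqrt3)<0.867$. By Jensen's inequality, the decrease is at least $\frac29g(-0.867)$. Since $g(-0.867)\approx0.1005>0.1$, this exceeds $1/45$. ∎

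### A.4. Proof of Lemma 3.7

Let $I=[s,s']$. Let $j^I_\varepsilon$ correspond to the calendar obtained by repeating periodically the gaps contained in $I$.

Between the first and the last date in $I$, the difference $j_\varepsilon-j^I_\varepsilon$ is bounded by $2M\varepsilon$ and solves the backward heat equation between dates. By (2.5), passing backwards through a date does not increase its modulus, and makes it vanish on $y\le0$. Hence
$$|j_\varepsilon-j_\varepsilon^I|(t,y)\le2M\varepsilon\,\mathbb P\big(y+W_{t_n-t}>0\text{ for all dates }t_n\in(t,s']\big).$$
The dates become dense as $\varepsilon\downarrow0$. By the reflection principle, the upper limit of this probability is at most $y/\sqrt{s'-t}$. Integrating over $I$ and using (3.1), we obtain, for each $y>0$,
$$\limsup_{\varepsilon\downarrow0}\Big|\int_Ij_0(t,y)\,dt-\frac{F_\varepsilon(I)}\varepsilon\Big|\le4My\sqrt{|I|}.$$
Thus $\lim_{y\downarrow0}\int_Ij_0(t,y)\,dt$ and $\lim_{\varepsilon\downarrow0}F_\varepsilon(I)/\varepsilon$ both exist and agree.

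Since $0\le j_0\le2M$, the functions $j_0(\cdot,y)$ converge weak-$*$ in $L^\infty$ as $y\downarrow0$. Call the limit $K$. As $m\in L^1$, the second assertion follows from Theorem 2.6. ∎
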